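\documentclass[draftcls,11pt,onecolumn,oneside]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}

\begin{document}
\title{Optimal Interference Pricing for Sparsely Deployed Femtocell Networks: A Constant-Product Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Kang, Zhang and Motani on revenue-maximizing \emph{non-uniform pricing} in a spectrum-sharing femtocell network. The theorem concerns the \emph{sparsely deployed scenario}, in which a macrocell base station sells a limited interference margin to users who have logarithmic utilities and do not interfere with each other. The proof rests on a \emph{constant-product identity} between the payment and the interference of a user, which holds whether the user transmits or not. With this identity, global optimality follows from the arithmetic-geometric mean inequality for two numbers. No convex reformulation, derivative, optimality condition or induction is needed. One argument covers every positive interference margin, allows ties between users, and determines all the optimal price vectors.
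\end{abstract}

\begin{IEEEkeywords}
Femtocell networks, interference pricing, Stackelberg game, water-filling, arithmetic-geometric mean inequality.
\end{IEEEkeywords}

\section{Introduction}
A femtocell serves indoor users through a low-power \textbf{home base station} (HBS). When femtocells reuse the band of the surrounding macrocell, their uplink signals interfere at the \textbf{macrocell base station} (MBS). The MBS can limit this interference by charging for it. Its prices then decide both which users transmit and how much power they use, and the resulting revenue maximization problem is non-convex in the prices.

Problems of this kind have been studied for both wired and wireless networks. In \cite{BS}, Ba\c{s}ar and Srikant modeled bandwidth pricing as a Stackelberg game between a provider and its users. In \cite{KZM}, Kang, Zhang and Motani formulated the femtocell pricing game. Their main result \cite[Theorem 4.1]{KZM} gives the optimal non-uniform prices in closed form when there is no interference between femtocells. Its proof introduces admission indicators, solves the subproblem with all users admitted by the Karush-Kuhn-Tucker (KKT) conditions, and finds the margins for which that solution applies. The details for the other margins are omitted. In \cite[Section III-B]{LH}, Li and Huang solved a resource allocation problem that is the same up to notation, and theirs is the simplest earlier argument known to us. They replace prices by quantities, obtain a convex program, and derive a weighted water-filling equation from its first-order conditions. General treatments of such convex programs can be found in \cite{DSP,Xing}.

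On the other hand, certifying an optimum does not always require convexity. In \cite{Everett}, Everett pointed out that a point which maximizes a Lagrangian with a non-negative multiplier and exhausts the resource is optimal, for arbitrary objective and constraint functions. The last step of our proof is this classical one-line argument, which we write out. The price formula and its threshold structure are due to \cite{KZM,LH}. What this paper adds is the observation that a constant-product identity maximizes the Lagrangian of the original non-convex problem by inspection.

This paper makes the following contributions:
\begin{itemize}
\item It proves \cite[Theorem 4.1]{KZM} in full, for all positive margins at once. The only outside fact used is the arithmetic-geometric mean (AM-GM) inequality: $u+v\ge 2\sqrt{uv}$ for $u,v>0$, with equality if and only if (iff) $u=v$.
\item The same proof dispenses with the strict ordering of the users assumed in \cite{KZM}, and its equality case gives the whole set of optimal price vectors.
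\end{itemize}

Sections \ref{sec:model} and \ref{sec:problem} recall the model and the game. Section \ref{sec:sparse} proves the theorem and compares the proof with the earlier ones. Section \ref{sec:num} works through an example, and Section \ref{sec:concl} gives the conclusion.

\section{System Model}\label{sec:model}
We adopt the sparsely deployed model of \cite{KZM}. One MBS shares a frequency band with $N$ femtocells, each having one scheduled user. User $i$ transmits with power $p_i\ge0$. Its channel power gain is $h_{i,i}>0$ to its own HBS and $g_i>0$ to the MBS, so it causes interference $g_ip_i$ at the MBS. The gains between different femtocells are zero, and the noise power at each HBS is $\sigma^2>0$. The MBS tolerates a total interference of at most $Q>0$.

\textbf{Notation:} Vectors are written in boldface, $(x)^+\triangleq\max(x,0)$, and $\log$ is the natural logarithm.

\section{Problem Formulation}\label{sec:problem}
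The MBS moves first and charges user $i$ a price $\mu_i$ per unit of interference. User $i$, who values a unit of rate at $\lambda_i>0$, responds by solving

\underline{\emph{Problem 3.1:}}
\begin{align}
\max_{p_i\ge0}~\lambda_i\log\left(1+\frac{p_ih_{i,i}}{\sigma^2}\right)-\mu_ig_ip_i.
\end{align}

Prices range over $(0,\infty]$. As in \cite{KZM}, a user with an infinite price neither transmits nor pays. A zero price creates unbounded demand and is never feasible, so nothing is lost by excluding it. Anticipating the responses $p_i(\mu_i)$, the MBS solves

\underline{\emph{Problem 3.2:}}
\begin{align}
\max_{\boldsymbol{\mu}}~\sum_{i=1}^N\mu_ig_ip_i(\mu_i),\qquad
\mbox{s.t.}~\sum_{i=1}^Ng_ip_i(\mu_i)\le Q.
\end{align}

A solution of Problem 3.2, together with the users' responses to it, is called a \textbf{Stackelberg equilibrium} (SE).

\section{Sparsely Deployed Scenario}\label{sec:sparse}
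In this section, we first solve the pricing problem, and then set the proof beside the earlier ones.

\subsection{Non-Uniform Pricing}
For each user, define
\begin{align}\label{eq:ar}
a_i\triangleq\frac{g_i\sigma^2}{h_{i,i}},\qquad
r_i\triangleq\sqrt{\frac{\lambda_ih_{i,i}}{g_i\sigma^2}},
\end{align}
so that $\lambda_i=a_ir_i^2$. The following standard lemma serves only to put Problem 3.2 in explicit form.

\underline{\emph{Lemma 4.1:}} At price $\mu$, the interference and the payment of user $i$ are, respectively,
\begin{align}\label{eq:IR}
I_i(\mu)=\left(\frac{\lambda_i}{\mu}-a_i\right)^+,\qquad
R_i(\mu)=\left(\lambda_i-a_i\mu\right)^+.
\end{align}
In particular, user $i$ transmits iff $\mu<r_i^2$.

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The MBS therefore faces the following problem, which is exactly \cite[Problem 4.2]{KZM}.

\underline{\emph{Problem 4.1:}}
\begin{align}
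\max_{\boldsymbol{\mu}}~\sum_{i=1}^NR_i(\mu_i),\qquad
\mbox{s.t.}~\sum_{i=1}^NI_i(\mu_i)\le Q.
\end{align}

Number the users so that $r_1\ge\cdots\ge r_N$, and define the thresholds
\begin{align}\label{eq:T}
T_k\triangleq\sum_{i=1}^ka_i\left(\frac{r_i}{r_k}-1\right),\quad k=1,\ldots,N,\qquad T_{N+1}\triangleq\infty.
\end{align}
The summands are non-negative and non-decreasing in $k$, so $0=T_1\le\cdots\le T_N$. Hence each $Q>0$ lies in exactly one interval $(T_K,T_{K+1}]$.

\underline{\emph{Theorem 4.1:}} Suppose that $r_1\ge\cdots\ge r_N$ and $T_K<Q\le T_{K+1}$. Then Problem 4.1 is solved by
\begin{align}\label{eq:opt}
\mu_i^*=\begin{cases}qr_i,&i\le K,\\ \infty,&i>K,\end{cases}
\qquad\mbox{where}\quad
q=\frac{\sum_{i=1}^Ka_ir_i}{Q+\sum_{i=1}^Ka_i}.
\end{align}
Moreover, $\boldsymbol{\mu}$ is optimal iff $\mu_i=qr_i$ for all $i\le K$ and $\mu_i\ge r_i^2$ for all $i>K$.

\begin{IEEEproof}
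\emph{First, $\boldsymbol{\mu}^*$ exhausts the margin.} The function $F(t)=\sum_{i=1}^Ka_i(r_i/t-1)$ is strictly decreasing for $t>0$, with $F(r_K)=T_K$, $F(q)=Q$ and, if $K<N$, $F(r_{K+1})=T_{K+1}$. Thus $r_i>q$ for $i\le K$ and $r_i\le q$ for $i>K$. In particular, $\sum_iI_i(\mu_i^*)=F(q)=Q$.

\emph{Second, $\mu_i^*$ maximizes $L_i\triangleq R_i-q^2I_i$.} At every price $\mu$,
\begin{align}\label{eq:product}
(\lambda_i-R_i)(a_i+I_i)=\lambda_ia_i,
\end{align}
since the factors are $a_i\mu$ and $\lambda_i/\mu$ if the user transmits, and $\lambda_i$ and $a_i$ if not. The AM-GM inequality therefore gives
\begin{align}\label{eq:amgm}
\lambda_i+q^2a_i-L_i=(\lambda_i-R_i)+q^2(a_i+I_i)\ge 2qa_ir_i,
\end{align}
with equality iff $\lambda_i-R_i=qa_ir_i$, i.e., iff $\min(\mu,r_i^2)=qr_i$. For $i\le K$ we have $qr_i<r_i^2$, so the unique maximizer of $L_i$ is $\mu=qr_i$. For $i>K$, a transmitting user has $\mu<r_i^2\le q^2$ and thus $L_i=(\mu-q^2)I_i<0$, while a silent user has $L_i=0$. The maximizers are then exactly the prices $\mu\ge r_i^2$.

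\emph{Finally, sum over the users.} For every feasible $\boldsymbol{\mu}$,
\begin{align}\label{eq:sum}
\sum_{i=1}^NR_i(\mu_i)\le q^2Q+\sum_{i=1}^NL_i(\mu_i)\le q^2Q+\sum_{i=1}^NL_i(\mu_i^*)=\sum_{i=1}^NR_i(\mu_i^*).
\end{align}
Hence $\boldsymbol{\mu}^*$ is optimal, and any optimal $\boldsymbol{\mu}$ maximizes every $L_i$ and so has the stated form. Conversely, a vector of that form yields the same $I_i$ and $R_i$ as $\boldsymbol{\mu}^*$, and is thus optimal.
\end{IEEEproof}

\emph{Remark:} By \eqref{eq:ar}, $a_ir_i=\sqrt{\lambda_ig_i\sigma^2/h_{i,i}}$. In the original parameters, \eqref{eq:T} and \eqref{eq:opt} therefore read
\begin{align}
T_k=\frac{\sum_{j=1}^k\sqrt{\frac{\lambda_jg_j\sigma^2}{h_{j,j}}}}{\sqrt{\frac{\lambda_kh_{k,k}}{g_k\sigma^2}}}-\sum_{j=1}^k\frac{g_j\sigma^2}{h_{j,j}},\qquad
\mu_i^*=\sqrt{\frac{\lambda_ih_{i,i}}{g_i\sigma^2}}\,
\frac{\sum_{j=1}^K\sqrt{\frac{\lambda_jg_j\sigma^2}{h_{j,j}}}}{Q+\sum_{j=1}^K\frac{g_j\sigma^2}{h_{j,j}}}\quad(i\le K).
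\end{align}
Taking $K=N,N-1,\ldots,1$ gives the $N$ cases of \cite[Theorem 4.1]{KZM}, where $r_1>\cdots>r_N$ is assumed.

Substituting the optimal prices into $p_i=I_i(\mu_i)/g_i$ gives the equilibrium powers.

\underline{\emph{Corollary 4.1:}} For every $Q>0$, the game of Section \ref{sec:problem} has an SE, and in every SE the powers are
\begin{align}
p_i^*=\frac{\sigma^2}{h_{i,i}}\left(\frac{r_i}{q}-1\right)^+,\quad i=1,\ldots,N.
\end{align}

\subsection{Direct Proof vs. Convex Reformulation}
The proof above saves work over those of \cite{KZM} and \cite{LH} in three places. To compare with \cite{LH}, read its group sizes $n_i$ as $a_i$, its willingness to pay $\theta_i$ as $r_i^2$, and its total resource $S$ as $Q$. Its optimal multiplier is then $q^2$.

\emph{First, the problem is not transformed.} The positive parts in \eqref{eq:IR} are what make Problem 4.1 non-convex. They are handled in \cite{KZM} by binary variables and convex subproblems. In \cite{LH}, the prices are capped, the demand functions are inverted, and the resulting convex program is solved and translated back. Here the positive parts can stay, because \eqref{eq:product} holds on both sides of the cut-off price $r_i^2$.

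\emph{Second, no optimization theory is used.} Both earlier proofs rely on the convexity of an auxiliary problem, differentiate its Lagrangian, and invoke the first-order conditions for constrained convex programs. Even a shortened version that only verifies these conditions at the known solution needs the reformulation, its convexity, the derivatives and the sufficiency of the conditions. Here their place is taken by \eqref{eq:amgm}, a sign check and \eqref{eq:sum}.

\emph{Third, the active users are not searched for.} The argument of \cite{KZM} starts from all $N$ users and removes them one at a time, and \cite{LH} locates the multiplier by a loop over the number of active groups. Here three values of $F$ place $q$ among the $r_i$, and \eqref{eq:sum} compares $\boldsymbol{\mu}^*$ with every feasible price vector, whichever users that vector admits.

The shortcut is specific to logarithmic utilities, which are the source of \eqref{eq:product}. The convex approach remains the appropriate tool for more general utilities.

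\section{Numerical Results}\label{sec:num}
The proof yields a certificate of optimality that can be checked by hand, since \eqref{eq:amgm} rearranges to $R_i\le q^2I_i+a_i(r_i-q)^2$. As an illustration, take $N=3$, $\sigma^2=1$, $\lambda_i=h_{i,i}=1$ for all $i$, and $(g_1,g_2,g_3)=(1/16,1/4,1)$. Then $(r_1,r_2,r_3)=(4,2,1)$ and $(T_1,T_2,T_3)=(0,1/16,7/16)$.

For $Q=3/16$, we obtain $K=2$, $q=3/2$ and $\boldsymbol{\mu}^*=(6,3,\infty)$. The total interference is $5/48+1/12=Q$, and the revenue is $5/8+1/4=7/8$. At arbitrary prices,
\begin{align}
R_1\le\tfrac94I_1+\tfrac{25}{64},\qquad R_2\le\tfrac94I_2+\tfrac{4}{64},\qquad R_3\le\tfrac94I_3.
\end{align}
Adding these bounds shows that no feasible price vector earns more than $\frac94\cdot\frac3{16}+\frac{29}{64}=\frac78$.

\section{Conclusion}\label{sec:concl}
This paper has reproved the non-uniform pricing theorem of Kang, Zhang and Motani for sparsely deployed femtocell networks with logarithmic utilities. For each user, the product $(\lambda_i-R_i)(a_i+I_i)$ does not depend on the price. The AM-GM inequality turns this fact into a linear bound on the payment of each admitted user, and the remaining users never pay more than $q^2$ per unit of interference. The sum of these bounds proves optimality for every $Q>0$, and its equality case identifies all the optimal prices.

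\section*{Appendix}
\subsection*{Proof of Lemma 4.1}
For $\mu=\infty$, both quantities in \eqref{eq:IR} vanish, in agreement with our convention. For finite $\mu$, put $x=g_ip_i\ge0$. The objective of Problem 3.1 becomes $\lambda_i\log(1+x/a_i)-\mu x$. Its derivative $\lambda_i/(a_i+x)-\mu$ is positive for $x<\lambda_i/\mu-a_i$ and negative for $x>\lambda_i/\mu-a_i$. The unique maximizer over $x\ge0$ is therefore $x=(\lambda_i/\mu-a_i)^+$, and the payment is $\mu x=(\lambda_i-a_i\mu)^+$. Both are positive iff $\mu<\lambda_i/a_i=r_i^2$. \hfill$\blacksquare$

\end{document}
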